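# What a Narrow Deep Bootstrap Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep bootstrap trains a neural network to turn bootstrap weights into posterior draws. It is exact when the network is unrestricted, yet in practice its draws are too concentrated. We identify the distribution it produces when the last hidden layer is narrow relative to the number of weights. The setting is robust regression with Gaussian covariates and $p/n\to\kappa\in(0,1)$. At any depth, a network that is trained as well as the best affine map converges to that map. Its limit is described by a convex program that differs from the one for the exact bootstrap. For regression at quantile $q$, put $s=\sqrt{\kappa/(4\pi q(1-q))}$. The exact credible intervals are then longer by the factor $1+3s+O(\kappa)$, where $s$ does not depend on the noise distribution. One third of this gap is underdispersion of the network, and two thirds is overdispersion of the exact bootstrap.

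## 1 Introduction

A sampler that has to be trained defines a posterior of its own, and this posterior need not be the intended one. The weighted likelihood bootstrap (Newton and Raftery, 1994; Lyddon et al., 2019) draws from a loss-based posterior by minimizing a randomly weighted loss. Shin et al. (2020) proposed to learn the map from weights to minimizers with a neural network. Nie and Ročková (2022) developed this proposal into the Deep Bootstrap sampler for Bayesian inference.

The justification of the sampler assumes a class of networks that can express every map. The experiments, however, show a systematic discrepancy. In the least absolute deviation (LAD) example of Nie and Ročková (2022), the exact bootstrap intervals are up to about one and a half times as long as the learned ones, and extra layers barely help. Underestimated variance had been attributed to poor transmission of the weights through a deep network, which is why their architecture feeds the weights into every layer. They report that the problem persists nonetheless.

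We ask which posterior this architecture produces when training succeeds but the last hidden layer is narrow. We answer the question for robust regression with the dimension proportional to the sample size.

First, the hidden layers then contribute nothing in the limit. All variation comes from the direct link between the weights and the output, and we determine the resulting distribution exactly. Second, this distribution has a simple description in quantile regression. Its spread and its coverage are off at order $\sqrt{p/n}$, with explicit constants that do not depend on the noise. The exact bootstrap errs twice as much, in the opposite direction. Both errors can be removed by a rescaling that involves no estimation.

Section 2 describes the setting, and Section 3 contains the results. Section 4 compares them with the published LAD experiment. Proofs are in the Appendix.

### 1.1 Notation

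We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $\|v\|_n=\|v\|/\sqrt n$. For a random vector, $\|Y\|_2^2=\mathbb E\|Y\|^2$. The standard normal density and distribution function are $\phi$ and $\Phi$. Expectation over the weights given the data is $\mathbb E_w$, while $o_P$ and $O_P$ refer to the joint law of data and weights. The letter $K$ denotes constants that do not depend on $n$.

## 2 Setting the Stage

### 2.1 The Weighted Bootstrap

We observe $y_i=x_i^\top\theta_0+\varepsilon_i$ for $i\le n$, with $\theta_0\in\mathbb R^p$. The observations are split into $S$ fixed subgroups of equal size, and $j(i)$ is the subgroup of observation $i$. The case $S=n$ is allowed. For $w\sim S\times\mathrm{Dir}(1,\dots,1)$, put
$$
L_w(\theta)=\frac1n\sum_{i=1}^n w_{j(i)}\,\rho(y_i-x_i^\top\theta),\qquad L_w^\lambda(\theta)=L_w(\theta)+\frac\lambda n\sum_{k=1}^p|\theta_k| .
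$$
An exact bootstrap draw $\hat\theta_w$ is a minimizer of $L_w^\lambda$.

**Assumption 1.**

1. (Data) The $x_i$ are iid $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. The $\varepsilon_i$ are iid and independent of the $x_i$. They have finite variance and a fixed, everywhere positive density $f$.
2. (Loss) The function $\rho$ is convex, Lipschitz and differentiable away from $0$, with $\rho(t)>\rho(0)=0$ for $t\ne0$.
3. (Growth) We have $p/n\to\kappa\in(0,1)$ and $S\to\infty$.
4. (Prior) We have $0\le\lambda=o(\sqrt n)$ and $\|\theta_0\|=O(1)$.

This covers the Huber loss and the check loss $\rho_q(t)=t(q-1\{t<0\})$. The latter gives LAD regression at $q=1/2$.

### 2.2 Narrow Generators

In the architecture of Shin et al. (2020), as used by Nie and Ročková (2022), each layer receives the previous layer together with $w$. With a linear output layer and $m$ neurons in the last hidden layer, such a network belongs to
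$$
\mathcal G_m=\{w\mapsto a+Bw+Q\chi(w):\ a\in\mathbb R^p,\ B\in\mathbb R^{p\times S},\ Q\in\mathbb R^{p\times m},\ \chi:\mathbb R^S\to\mathbb R^m\}.
$$
We allow every measurable $\chi$. Thus the depth, the activations and the other widths are unrestricted. The class $\mathcal G_0$ consists of the affine maps.

We call a data-dependent $\hat G\in\mathcal G_m$ *trained* if
$$
\mathbb E_wL_w^\lambda(\hat G(w))\le\inf_{G\in\mathcal G_0}\mathbb E_wL_w^\lambda(G(w))+o_P(1).\tag{2.1}
$$
Global minimizers of the training objective satisfy (2.1). So does every network whose output layer has been optimized, which is a convex problem.

### 2.3 Center and Spread

Let $k$ be a uniformly chosen coordinate. We say that a sampler $G$ has *limit* $(\gamma_0,\gamma_1)$ if the conditional law of
$$
\sqrt{p/(\Sigma^{-1})_{kk}}\;\big(G_k(w)-\theta_{0k}\big),
$$
given the data and $k$, converges in distribution to the random measure $N(\gamma_0Z,\gamma_1^2)$, where $Z\sim N(0,1)$. Here $\gamma_0$ is the actual error of the posterior center, and $\gamma_1$ is the spread that the posterior reports.

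An equal-tailed interval of nominal level $2\Phi(z)-1$ then has limiting standardized length $2z\gamma_1$. Its coverage, averaged over coordinates, tends to
$$
2\Phi(z\gamma_1/\gamma_0)-1.\tag{2.2}
$$

## 3 Theory

The theory of Nie and Ročková (2022) concerns exact draws and leaves the network aside. Sohn and Ročková (2026) give convergence guarantees for a trained generator under smooth losses. They also correct the underdispersion caused by having few subgroups. The effect studied here is different, since it is present when $S=n$.

More is known about exact resampling in proportional dimension. El Karoui and Purdom (2018) computed the bootstrap variance for least squares and studied other losses by simulation. Clarté et al. (2024) treated ridge-penalized estimators through coupled approximate message passing (AMP). Bellec and Koriyama (2024) treated subsampling without a penalty for twice differentiable losses, and named general random weights as a further question.

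In those works each draw solves its own problem. Training a generator couples all draws through a matrix $B$ with a growing number of columns. The Gaussian min-max theorem for matrix variables of Ghane et al. (2026) assumes a fixed number of columns. We are not aware of an earlier limit law for a bootstrap generator of restricted width.

Our limits are defined by two convex programs. Let $\varepsilon\sim f$, $W\sim\mathrm{Exp}(1)$ and $Z,Z_0,Z_1\sim N(0,1)$ be independent. Put $U=W-1$ and $\xi=(\varepsilon,Z_0)$. The program for the deep bootstrap is
$$
\begin{aligned}
V_D=\min\ &\mathbb E\,W\rho\big(\varepsilon+\alpha_0Z_0+\alpha_1Z_1-e-cU-dZ_1\big)\\
\text{subject to }\ &\mathbb Ee^2\le\kappa\alpha_0^2,\qquad\mathbb E(c^2+d^2)\le\kappa\alpha_1^2,
\end{aligned}\tag{D}
$$
over numbers $\alpha_0,\alpha_1\ge0$ and functions $e,c,d$ of $\xi$. The program for the exact bootstrap is
$$
V_E=\min\ \mathbb E\,W\rho(\varepsilon+\beta Z-\Delta)\quad\text{subject to}\quad\mathbb E\Delta^2\le\kappa\beta^2,\tag{E}
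$$
over $\beta\ge0$ and arbitrary random variables $\Delta$. Program (E) is a weighted version of the one in Bellec and Koriyama (2023).

One can read $\Delta$ as the pull that an observation exerts on its own fitted value. In (D), this pull must be affine in the observation's own weight $U$ and in the fluctuation $Z_1$ created by all other weights.

**Lemma 3.1.** *Under Assumption 1, the following hold.*

*(a) Program (D) has a unique solution, and $\alpha_0,\alpha_1>0$.*

*(b) Program (E) has a unique solution, and $\beta>0$. For some $b>0$ it satisfies $\Delta=\eta(\varepsilon+\beta Z,W)$, where $\eta(x,W)=x-\mathrm{prox}_{bW\rho}(x)$. There is a unique pair $\beta_0,\beta_1>0$ with*
$$
\beta_0^2+\beta_1^2=\beta^2,\qquad\kappa\beta_0^2=\big\|\mathbb E[\eta(\varepsilon+\beta_0Z_0+\beta_1Z_1,W)\mid\xi]\big\|_2^2.\tag{3.1}
$$

*(c) $V_E<V_D$.*

*Proof.* See Appendix A.2.

From now on, $\alpha_0,\alpha_1,\beta_0,\beta_1$ denote these solutions.

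**Theorem 3.2.** *Let Assumption 1 hold and let $m=o(S)$. There is a data-dependent affine map $G^*$ such that every trained $\hat G\in\mathcal G_m$ satisfies*
$$
\|\hat G(w)-G^*(w)\|=o_P(1)\qquad\text{and}\qquad L_w(\hat G(w))=V_D+o_P(1).
$$
*Moreover, $\hat G$ has limit $(\alpha_0,\alpha_1)$.*

*Proof.* See Appendices A.3 and A.4.

Two independent draws are at a distance of order one, so the $o_P(1)$ error is negligible on the scale of the posterior. The limit depends neither on the depth nor on the rate at which $S$ grows. We next compare it with the intended target.

**Theorem 3.3.** *Let Assumption 1 hold.*

*(a) The exact bootstrap satisfies $L_w(\hat\theta_w)=V_E+o_P(1)$ and has limit $(\beta_0,\beta_1)$.*

*(b) There is $\delta_0>0$ such that $\mathbb P(\|\hat G(w)-\hat\theta_w\|\ge\delta_0)\to1$ for every trained $\hat G\in\mathcal G_m$ with $m=o(S)$.*

*(c) Let $\rho=\rho_q$ and $\delta>0$. There is a data-dependent ReLU network $G$ of the architecture in Section 2.2, with width at most $4n$ and depth independent of $n$, such that $\mathbb P(\|G(w)-\hat\theta_w\|\le\delta)\to1$.*

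*Proof.* See Appendix A.5.

For quantile regression with $S=n$, the necessary width is therefore of exact order $n$. At that width bounded depth suffices, and below it no depth does. Our last result measures the discrepancy.

**Theorem 3.4.** *In addition to Assumption 1, let $\rho=\rho_q$ with $\mathbb P(\varepsilon<0)=q$, and let $f$ be Lipschitz. Put*
$$
\sigma^2=q(1-q),\qquad s=\sqrt{\frac{\kappa}{4\pi\sigma^2}},\qquad\omega=\frac{\sigma\sqrt\kappa}{\mathbb Ef\big(\sigma\sqrt{2\kappa}\,Z/f(0)\big)}.
$$
*As $\kappa\to0$,*
$$
\begin{aligned}
\alpha_0&=\omega\,(1-s+O(\kappa)),&\qquad\alpha_1&=\omega\,(1-2s+O(\kappa)),\\
\beta_0&=\omega\,(1-s+O(\kappa)),&\qquad\beta_1&=\omega\,(1+s+O(\kappa)).
\end{aligned}
$$
*Hence the exact intervals are longer than those of a narrow trained generator by the factor $1+3s+O(\kappa)$. The limiting coverages are*
$$
2\Phi\big(z(1-s)\big)-1+O(\kappa)\ \ \text{(deep)},\qquad2\Phi\big(z(1+2s)\big)-1+O(\kappa)\ \ \text{(exact)}.
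$$

*Proof.* See Appendix A.6.

**Remark 1 (Origin of the square root).** Fitted values fluctuate by order $\sqrt\kappa$ between draws. A fraction of order $\sqrt\kappa$ of the residuals therefore cross the kink of the loss. This fraction is $f(0)$ times the size of the fluctuation, which is proportional to $1/f(0)$, so the density cancels. For LAD regression, $s=\sqrt{\kappa/\pi}$.

**Remark 2 (Recalibration).** Dilate the draws about their coordinatewise median, by $1+s$ for the deep bootstrap or by $1-2s$ for the exact one. By (2.2), the limiting coverage error falls from order $\sqrt\kappa$ to $O(\kappa)$. The factors depend only on $p/n$ and $q$. Without this step, moving from a narrow generator to an exact one doubles the leading coverage error and reverses its sign.

## 4 Bayesian LAD Regression Revisited

Table 1 compares Theorem 3.4 with the largest experiments in Section 5.2 of Nie and Ročková (2022), which have $p=50$. No parameter has been fitted.

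| $p/n$ | Quantity | Leading-order formula | Model 1 | Model 2 |
|---|---|---|---|---|
| 0.05 | length, exact/deep | 1.38 | 1.37 | 1.31 |
| 0.05 | coverage, deep | 0.85 | 0.80 | 0.86 |
| 0.05 | coverage, exact | 0.96 | 0.91 | 0.94 |
| 0.10 | length, exact/deep | 1.54 | 1.47 | 1.44 |
| 0.10 | coverage, deep | 0.82 | 0.83 | 0.82 |
| 0.10 | coverage, exact | 0.97 | 0.96 | 0.95 |

*Table 1: Nominal 90% intervals. The last two columns use the published averages over inactive coordinates, under two noise models.*

This comparison is only suggestive. The $O(\kappa)$ terms need not be small at these values, and the runs with $p\le20$ show smaller length ratios, between 1.23 and 1.34. The experiments also use an intercept and have $m=128$ and $S=100$, so they lie outside our hypotheses. On the other hand, the published sensitivity analysis at $p=50$ shows the intervals lengthening by only about 8% between widths 16 and 128. This is consistent with trained networks that stay close to an affine map.

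## 5 Discussion

Underdispersion of the deep bootstrap can be a property of the optimal generator, so better optimization or greater depth need not remove it. Closeness to the exact bootstrap is also an imperfect measure of quality, because the exact bootstrap has its own error of the same order.

Our proofs use Gaussian covariates and a prior that is negligible in the limit. They do not address the further loss of variance that Nie and Ročková (2022) observe under strong penalties. The separation between the two samplers is proved for every $\kappa\in(0,1)$, but the ordering $\alpha_1<\beta_1$ is proved only for quantile regression with small $\kappa$.

## A Proofs

### A.1 Conventions and Tools

The change of variables $\theta\mapsto\Sigma^{1/2}(\theta-\theta_0)$ preserves $\mathcal G_m$. We may thus take $\Sigma=I$ and $\theta_0=0$, with a nonnegative penalty bounded by $o(1)(1+\|\theta\|)$. The design matrix $X$ satisfies $\|X\|_{op}\le3\sqrt n$ with probability tending to one, which we use without comment.

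Write $w=W/\bar W$, where $W_1,\dots,W_S$ are iid $\mathrm{Exp}(1)$ with average $\bar W$, and put $u=W-\mathbf 1$. Then $\bar W$ is independent of $w$, and $L_W=\bar WL_w$.

**Gaussian comparison.** Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard normal vectors. For a continuous $F$ and a compact $I\subset[0,\infty)$, put
$$
\mathcal P=\min_{\|a\|\in I}F(Xa),\qquad\mathcal A=\min\{F(\alpha g+e):\alpha\in I,\ \|e\|\le\alpha\|h\|\}.
$$
Then
$$
\mathbb P(\mathcal P<t)\le2\,\mathbb P(\mathcal A\le t).\tag{A.1}
$$
If $F$ is convex and Lipschitz and $I=[0,K]$, then also
$$
\mathbb P(\mathcal P>t)\le2\,\mathbb P(\mathcal A\ge t).\tag{A.2}
$$
These are forms of the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015; see Miolane and Montanari, 2021, for the version with auxiliary variables). That theorem replaces $v^\top Xa$ by $\|a\|g^\top v+\|v\|h^\top a$ inside a min-max over compact sets. For (A.1), apply it to $\min_{a,z}\max_{\|v\|\le1}v^\top(Xa-z)$ with $F(z)\le t$. For (A.2), use $F(Xa)=\min_z\max_{\|v\|\le\mathrm{Lip}(F)}\{v^\top(Xa-z)+F(z)\}$. In both cases, restrict $z$ to a ball and let its radius grow.

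**Normal approximation.** By the $L^1$ Berry-Esseen bound (Chen et al., 2011, Chapter 4), every 1-Lipschitz $\varphi$ and every $v\in\mathbb R^S$ satisfy
$$
|\mathbb E\varphi(v^\top u)-\mathbb E\varphi(\|v\|Z)|\le K\max_j|v_j|.\tag{A.3}
$$

**Coercivity.** Choose $K$ so that $T=Z\,1\{|Z|\le K,\ W\ge1/K\}$ has $\mathbb ET^2>\kappa$. Since $|T|\le K^2W$, the bound $\mathbb E\Delta^2\le\kappa\alpha^2$ implies
$$
K^2\,\mathbb EW|\alpha Z-\Delta|\ge\mathbb ET(\alpha Z-\Delta)\ge\alpha\|T\|_2\big(\|T\|_2-\sqrt\kappa\big).
$$
As $\rho$ grows linearly, both (D) and (E) are coercive. Now apply (A.1) with $F(z)=n^{-1}\sum_iw_{j(i)}|z_i|$ and $I=\{1\}$. The same computation with empirical averages shows that, with probability tending to one,
$$
L_w(\theta)\ge\|\theta\|/K-K\qquad\text{for all }\theta.\tag{A.4}
$$

### A.2 Proof of Lemma 3.1

Solutions exist by convexity, coercivity and weak compactness.

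**Optimality conditions for (D).** At a solution, write
$$
r=\varepsilon+\alpha_0Z_0-e,\qquad\tau=\alpha_1-d,\qquad R=r-cU+\tau Z_1.
$$
There is a random variable $\psi\in\partial\rho(R)$ with $\mathbb EW\psi(R'-R)\ge0$ for every feasible $R'$. If $R'$ is also optimal, the subgradient inequality is an equality almost surely, so $\psi\in\partial\rho(R')$. Thus one $\psi$ serves all solutions, and any two solutions satisfy $RR'\ge0$.

Define the bounded functions $(A,C,D)=\mathbb E[W\psi\,(1,U,Z_1)\mid\xi]$. The feasible set is a product of two cones, so optimality means
$$
\begin{aligned}
\mathbb EAZ_0&\ge\sqrt\kappa\,\|A\|_2,&\qquad\alpha_0\,\mathbb EAZ_0&=\mathbb EAe,\\
\mathbb ED&\ge\sqrt\kappa\,\|(C,D)\|_2,&\qquad\alpha_1\,\mathbb ED&=\mathbb E(Cc+Dd).
\end{aligned}\tag{A.5}
$$
We have $r\not\equiv0$, because $\|e\|_2<\|\varepsilon+\alpha_0Z_0\|_2$. Hence $0<V_D\le\mathbb EW\psi R=\mathbb EA\varepsilon$, and so $A\not\equiv0$. Equality in Cauchy-Schwarz gives $e=b_0A$, where $b_0=\sqrt\kappa\alpha_0/\|A\|_2$.

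**Positivity of $\alpha_1$.** Suppose $\alpha_1=0$, so that $R=r$. On $\{r\ne0\}$ we have $D=0$ and $C=\rho'(r)\ne0$, since $\mathbb EWU=1$. Therefore $\mathbb ED\le\mathbb P(r=0)^{1/2}\|D\|_2$, and (A.5) forces $\mathbb P(r=0)>\kappa$. In particular $\alpha_0>0$.

Since $A\in\partial\rho(r)$, we have $e=x-\mathrm{prox}_{b_0\rho}(x)$ at $x=\varepsilon+\alpha_0Z_0$. This function is nondecreasing and Lipschitz, with slope one on $\{r=0\}$. By (A.5) and Stein's identity, $\kappa\alpha_0=\mathbb EeZ_0\ge\alpha_0\mathbb P(r=0)$, a contradiction.

So $\alpha_1>0$, and $\tau\not\equiv0$ because $\kappa<1$. Where $\tau\ne0$, the function $D$ is nonzero and has the sign of $\tau$, as $\rho'$ is monotone and nonconstant. Thus $(c,d)=b_1(C,D)$, where $b_1=\sqrt\kappa\alpha_1/\|(C,D)\|_2$. If $\tau<0$ then $d<0$, which contradicts $\tau=\alpha_1-d$. Together with (A.5), this gives
$$
e,c,d\ \text{ are bounded},\qquad0\le d\le\alpha_1,\qquad\mathbb Ed=\kappa\alpha_1.\tag{A.6}
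$$
Also $\tau>0$ wherever $r\ne0$. Otherwise $\psi=\rho'(r-cU)$ there, which gives $D=0$ and hence $\tau=\alpha_1$.

**Uniqueness.** Take two solutions, the second marked by primes. If $\alpha_0\ne\alpha_0'$, then with positive probability $\varepsilon+\alpha_0Z_0$ and $\varepsilon+\alpha_0'Z_0$ are arbitrarily large and of opposite signs, while $|U|,|Z_1|\le1$. By (A.6), this contradicts $RR'\ge0$. So $\alpha_0=\alpha_0'$ and $r=r'$.

Now $R=r+\alpha_1T$ and $R'=r+\alpha_1'T$ for a common variable $T$. Given $\xi$, this variable has full support wherever $r\ne0$. Hence $RR'\ge0$ forces $\alpha_1=\alpha_1'$.

**Positivity of $\alpha_0$.** If $\alpha_0=0$, then $r=\varepsilon\ne0$ and $\psi=\rho'(R)$. By uniqueness, $c$ and $d$ are even in $Z_0$, and then so is $A$. This gives $\mathbb EAZ_0=0$, contradicting (A.5). Part (a) is proved.

**Part (b).** The same argument with $A=W\psi$ gives
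$$
\mathbb EAZ\ge\sqrt\kappa\|A\|_2>0,\qquad\Delta=bW\psi,\qquad b=\sqrt\kappa\beta/\|A\|_2 .
$$
If $\beta=0$, then $\psi=\rho'(\varepsilon)$ and $\mathbb EAZ=0$, which is impossible. Uniqueness follows as for $\alpha_0$. The relation $\Delta=bW\psi$ says that $\Delta=\eta(\varepsilon+\beta Z,W)$. The optimality conditions and Stein's identity give
$$
\mathbb E\eta(\varepsilon+\beta Z,W)^2=\kappa\beta^2,\qquad\mathbb E\,\partial_x\eta(\varepsilon+\beta Z,W)=\kappa.\tag{A.7}
$$
For $v\in[0,\beta^2]$, let $\Xi,\Xi'$ be centered jointly normal with variances $\beta^2$ and covariance $v$. Let $W'$ be an independent copy of $W$, and put
$$
\Gamma(v)=\kappa^{-1}\,\mathbb E\,\eta(\varepsilon+\Xi,W)\,\eta(\varepsilon+\Xi',W').
$$
By Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients. We have $\Gamma(0)>0$, because $\mathbb E[\eta\mid\varepsilon]>0$ for large $\varepsilon$. We have $\Gamma(\beta^2)<\beta^2$, because $\eta$ depends on $W$. So $\Gamma$ has exactly one fixed point in $(0,\beta^2)$, and its iterates from $0$ converge to it. Equation (3.1) says that this point is $\beta_0^2$.

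**Part (c).** At the solution of (D), write $\alpha_0Z_0+\alpha_1Z_1=\alpha Z$ with $Z$ standard normal, and put $\Delta=e+cU+dZ_1$. Then $(\alpha,\Delta)$ is feasible for (E). If it were optimal, we would have $|\Delta|\le KW$. This fails because $d\not\equiv0$. ∎

### A.3 Affine Generators

Define
$$
\bar L(a,B)=\mathbb E_WL_W(a+Bu),\qquad\ell(r,c,\tau)=\mathbb EW\rho(r-cU+\tau Z_1).
$$
Both functions are convex. The function $\ell$ is Lipschitz and even in $\tau$, hence nondecreasing in $\tau\ge0$. Let $V(\cdot,\cdot)$ be the value of (D) when its two scalar variables are fixed. It is Lipschitz, by rescaling $e,c,d$, and it has the unique minimizer $(\alpha_0,\alpha_1)$.

Fix any $K_0>\max(\alpha_0,\alpha_1)$ and put
$$
\mathcal B=\{B\in\mathbb R^{p\times S}:\ \|B\|_F\le K_0,\ \|B\|_{op}\le K_0S^{-1/4}\}.
$$
The small operator norm makes functionals of $XB$ concentrate at speed $n\sqrt S$. This pays for a union bound over quantities attached to the $n$ observations, which can then be treated as independent of $X$. Both lemmas below rest on this fact.

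**Lemma A.1.** *Uniformly over $\|a\|\le K_0$ and $B\in\mathcal B$, we have $\bar L(a,B)\ge V(\|a\|,\|B\|_F)-o_P(1)$.*

*Proof.* Write $M=XB$, $\alpha=\|B\|_F$, $r=\varepsilon-Xa$ and $N=\lceil S^{1/4}\rceil$. Let $J_i$ consist of $j(i)$ and the positions of the $N$ largest absolute entries in row $i$ of $M$. Put
$$
c_i=M_{i,j(i)},\qquad\tau_i^2=\sum_{j\notin J_i}M_{ij}^2,\qquad d_i=(\alpha-\tau_i)_+ .
$$
By Jensen's inequality, deleting the terms $j\in J_i\setminus\{j(i)\}$ from $x_i^\top Bu$ does not increase the expected loss of observation $i$. The entries outside $J_i$ are at most $N^{-1/2}$ times the norm of the row, and $\|M\|_F^2\le Kn$. So (A.3) gives
$$
\bar L(a,B)\ge\frac1n\sum_i\ell(r_i,c_i,\alpha-d_i)-KN^{-1/2}.\tag{A.8}
$$
We claim that, uniformly over $\mathcal B$,
$$
\|c\|_n^2+\|d\|_n^2\le\kappa\alpha^2+o_P(1).\tag{A.9}
$$

Fix an integer $\Lambda\ge2$ and a vector $t\in[1/\Lambda,\Lambda]^n$. If $\|z-g\|\le\|h\|$, then $2z_ig_i\le z_i^2/t_i+t_ig_i^2$ gives
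$$
\sum_i(1-1/t_i)z_i^2\le\|h\|^2+\sum_i(t_i-1)g_i^2 .
$$
Let $\delta>0$. By (A.1) and Bernstein's inequality, outside an event of probability $K\exp(-n/K)$, every unit vector $v$ satisfies
$$
\sum_i(1-1/t_i)(x_i^\top v)^2\le p+\sum_i(t_i-1)+\delta n .
$$
For an array $\mathbf t\in[1/\Lambda,\Lambda]^{n\times S}$, with $B_j$ the columns of $B$, define
$$
\mathcal D_{\mathbf t}(X)=\frac1n\sup_{B\in\mathcal B}\sum_j\Big\{\sum_i(1-1/t_{ij})(x_i^\top B_j)^2-\|B_j\|^2\Big(p+\sum_i(t_{ij}-1)\Big)\Big\}.
$$
A union bound over the columns shows that $\mathbb P(\mathcal D_{\mathbf t}\le K_0^2\delta)\to1$, uniformly in $\mathbf t$.

On the convex set $\{\|X\|_{op}\le3\sqrt n\}$, the function $\mathcal D_{\mathbf t}$ is $Kn^{-1/2}S^{-1/4}$-Lipschitz for the Frobenius norm. Compose it with the projection onto that set and apply Gaussian concentration about the median. This gives
$$
\mathbb P\big(\mathcal D_{\mathbf t}>(K_0^2+1)\delta,\ \|X\|_{op}\le3\sqrt n\big)\le\exp(-n\sqrt S/K).
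$$
Consider all arrays with $t_{ij}=\Lambda$ for $j\in J_i$ and $t_{ij}=t_i\in\{1/\Lambda,2/\Lambda,\dots,1\}$ otherwise, over all possible sets $J_i$. There are at most $(\Lambda S^N)^n=\exp(o(n\sqrt S))$ of them. Hence $\mathcal D_{\mathbf t}\le o_P(1)$ for all of them simultaneously.

Since $\sum_{j\in J_i}\|B_j\|^2\le(N+1)\|B\|_{op}^2\to0$, it follows that for every $B\in\mathcal B$ and every choice of the $t_i$,
$$
\frac1n\sum_i\Big\{(1-1/\Lambda)c_i^2+(1-1/t_i)\tau_i^2+(1-t_i)\alpha^2\Big\}\le\kappa\alpha^2+o_P(1).
$$
The last two terms in the braces sum to $(\alpha-\tau_i)^2-(t_i\alpha-\tau_i)^2/t_i$. Take $t_i$ to be the smallest grid point with $t_i\alpha\ge\min(\alpha,\tau_i)$. Then this sum is at least $d_i^2-\alpha^2/\Lambda$. Letting $\Lambda\to\infty$ proves (A.9).

By (A.8) and (A.9), $\bar L(a,B)\ge F_\alpha(\varepsilon-Xa)-o_P(1)$, where
$$
F_\alpha(r)=\min\Big\{\frac1n\sum_i\ell(r_i,c_i,\alpha-d_i):\ \|c\|_n^2+\|d\|_n^2\le\kappa\alpha^2\Big\}.
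$$
Fix $\alpha$ and $\alpha'$, and apply (A.1) given $\varepsilon$ with $I=\{\alpha'\}$. The auxiliary value is $V(\alpha',\alpha)$ with two changes. The law of $\xi$ becomes the empirical law of $(\varepsilon_i,-g_i)$, and the first $\kappa$ in (D) becomes $\|h\|^2/n$.

This value is Lipschitz in the law of $\xi$ for the Wasserstein distance. Indeed, given a coupling, conditional expectations turn feasible functions for one law into feasible functions for the other, and $\ell$ is convex and Lipschitz. So the auxiliary value tends to $V(\alpha',\alpha)$ in probability. A finite grid of pairs $(\alpha',\alpha)$ and Lipschitz continuity give uniformity. ∎

**Lemma A.2.** *The minimum of $\bar L$ over $\|a\|\le K_0$ and $B\in\mathcal B$ is at most $V_D+o_P(1)$.*

*Proof.* Fix a small $\delta>0$, and let $K_1$ bound the function $c$ in (A.6). Let $\mathcal T$ be the convex set of $(c,d)\in\mathbb R^{2n}$ with
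$$
|c_i|\le K_1,\quad0\le d_i\le(1-\delta)\alpha_1,\quad\sum_id_i\le(1-\delta)p\alpha_1,\quad\sum_i(c_i^2+d_i^2)\le p\alpha_1^2 .
$$

**Step 1: a deterministic target.** Take any deterministic sequence $(c,d)\in\mathcal T$. Put $t_i=1-d_i/\alpha_1\in[\delta,1]$, $k_i=1/t_i-1$ and $\nu=p-\sum_i(1-t_i)\ge\delta p$. With $\iota_j$ the standard basis of $\mathbb R^S$, define
$$
H=\nu I+\sum_ik_ix_ix_i^\top,\qquad B=H^{-1}\sum_i\frac{c_i}{t_i}\,x_i\iota_{j(i)}^\top .
$$
Each subgroup has $n/S$ members, so $\|B\|_{op}\le KS^{-1/2}$ and $\|B\|_F\le K$. Let $H^{(i)}$ and $B^{(i)}$ be the same matrices without observation $i$, and put $v_i=x_i^\top(H^{(i)})^{-1}x_i$.

Since $H^{(i)}\succeq\nu I$, we have $v_i-\operatorname{tr}H^{-1}\to0$ in $L^2$, uniformly in $i$. The Sherman-Morrison formula gives
$$
p=\operatorname{tr}(H^{-1}H)=\nu\operatorname{tr}H^{-1}+\sum_i\frac{k_iv_i}{1+k_iv_i}.
$$
The map $v\mapsto\nu v+\sum_ik_iv/(1+k_iv)$ has slope at least $\nu$ on $[0,\infty)$ and equals $p$ at $v=1$. So $\operatorname{tr}H^{-1}\to1$. Using Sherman-Morrison again,
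$$
x_i^\top B=\frac{x_i^\top B^{(i)}+v_i(c_i/t_i)\iota_{j(i)}^\top}{1+k_iv_i}=t_i\,x_i^\top B^{(i)}+c_i\iota_{j(i)}^\top+o_P(1).
$$
Given the other rows, $x_i^\top B^{(i)}$ is a centered Gaussian vector whose covariance has operator norm $O(1/S)$. Its largest entry is therefore $o_P(1)$, and its norm is $\|B^{(i)}\|_F+o_P(1)$. Moreover,
$$
B-B^{(i)}=(H^{(i)})^{-1}x_i\big((c_i/t_i)\iota_{j(i)}^\top-k_ix_i^\top B\big)
$$
has Frobenius norm $O_P(n^{-1/2})$. All these errors are uniform in $i$ and have bounded moments of every order, so they can be averaged over $i$.

Substitute these expansions into the identity $\operatorname{tr}(B^\top HB)=\sum_i(c_i/t_i)x_i^\top B\iota_{j(i)}$. We obtain
$$
\|B\|_F^2\Big(p-\sum_i(1-t_i)^2\Big)=\sum_ic_i^2+o_P(n).
$$
The bracket is at least $\nu$, so the last constraint in $\mathcal T$ gives $\|B\|_F\le\alpha_1+o_P(1)$. Thus $B\in\mathcal B$ with probability tending to one. By (A.3) and the monotonicity of $\ell$, uniformly in $r\in\mathbb R^n$,
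$$
\frac1n\sum_i\mathbb E_W\,W_{j(i)}\rho(r_i-x_i^\top Bu)\le\frac1n\sum_i\ell(r_i,c_i,\alpha_1-d_i)+o_P(1).\tag{A.10}
$$

**Step 2: all residual vectors at once.** Let $\mathcal M(X,r)$ be the minimum of the left side of (A.10) over $\mathcal B$. Let $F^+(r)$ be the minimum of the average on the right over $\mathcal T$. By Step 1, the median of $\mathcal M(X,r)$ is at most $F^+(r)+o(1)$, uniformly over deterministic $r$.

The function $\mathcal M$ is $Kn^{-1/2}S^{-1/4}$-Lipschitz in $X$, so a deviation of fixed size has probability at most $2\exp(-n\sqrt S/K)$. Both $\mathcal M$ and $F^+$ are Lipschitz in $r$ for $\|\cdot\|_n$. The ball $\|r\|_n\le K$ has nets of any fixed mesh with $\exp(O(n))$ points. Hence $\mathcal M(X,r)\le F^+(r)+o_P(1)$ uniformly on this ball, and in particular at $r=\varepsilon-Xa$ for all $\|a\|\le K_0$.

**Step 3: the center.** The function $F^+$ is convex, so (A.2) applies to $\min_{\|a\|\le K_0}F^+(\varepsilon-Xa)$. In the auxiliary problem take radius $\alpha_0$, and take $1-2\delta$ times the optimal functions $e,c,d$ of (D), evaluated at $(\varepsilon_i,-g_i)$. By (A.6) and the law of large numbers, this choice is feasible with probability tending to one. Its value is at most $V_D+K\delta+o_P(1)$, with $K$ independent of $\delta$. Let $\delta\to0$. ∎

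Let $(a^*,B^*)$ attain the minimum in Lemma A.2 for one fixed $K_0$. For any larger $K_0$, and any random pair with $\|a\|\le K_0$ and $B\in\mathcal B$,
$$
\bar L(a,B)\le V_D+o_P(1)\quad\Longrightarrow\quad\|a-a^*\|+\|B-B^*\|_F=o_P(1).\tag{A.11}
$$
Indeed, by convexity the midpoint of the two pairs also has value at most $V_D+o_P(1)$. By Lemma A.1, the norms of all three pairs tend to $(\alpha_0,\alpha_1)$. The parallelogram law then gives (A.11).

### A.4 Proof of Theorem 3.2

Define $G^*(w)=a^*+B^*((1+1/S)w-\mathbf 1)$. We have $\mathbb E\bar W=1$ and $\mathbb E\bar W^2=1+1/S$. Jensen's inequality under the size-biased law of $\bar W$ gives
$$
\bar L(a^*,B^*)=\mathbb E_W\big[\bar WL_w(a^*-B^*\mathbf 1+\bar WB^*w)\big]\ge\mathbb E_wL_w(G^*(w)).
$$
Since $\operatorname{Cov}(w)=\frac S{S+1}(I-\mathbf 1\mathbf 1^\top/S)$, the quantity $\mathbb E_w\|G^*(w)\|$ is bounded, and the expected penalty of $G^*$ is $o(1)$. Thus (2.1) implies
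$$
\mathbb E_wL_w(\hat G(w))\le V_D+o_P(1).\tag{A.12}
$$
This is the only consequence of training that we use. We also note that $w-W=(1-\bar W)w$ has norm $O_P(1)$. So $B(w-\mathbf 1)=Bu+o_P(1)$ uniformly over $\mathcal B$, and $G^*(w)=a^*+B^*u+o_P(1)$.

**Step 1: removing a small subspace.** By (A.4) and (A.12), $\|\hat G(w)\|=O_P(1)$. Write $\hat G(w)=a+B(w-\mathbf 1)+Q\chi(w)$. We may assume $B\mathbf 1=0$, because $\mathbf 1^\top(w-\mathbf 1)=0$.

Let $\Pi$ project onto the orthogonal complement of the range of $Q$, and put $Y=\|\Pi\hat G(w)\|^2$. Then $\mathbb E_wY\ge\|\Pi B\|_F^2/2$. The vector $\Pi\hat G(w)$ is an affine image of a uniform point in a simplex, so it is log-concave, and Borell's lemma gives $\mathbb E_wY^2\le K(\mathbb E_wY)^2$. By the Paley-Zygmund inequality, $\|\Pi B\|_F=O_P(1)$. Since our conclusions are in probability, we may assume $\|\Pi B\|_F\le K_0$.

Enlarge $m$ if necessary so that $m\ge\sqrt S$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\Pi B$, padded with zeros. The sum of $1/k$ over $m\le k\le\sqrt{mS}$ tends to infinity, while $\sum_k\varsigma_k^2\le K_0^2$. So some $k$ in this range satisfies $k\varsigma_k^2=o(1)$.

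Let $\tilde B$ be $\Pi B$ with its first $k$ singular components removed. Let $\mathcal E$ be the span of $a$, the range of $Q$ and the removed left singular vectors. Then $\tilde B\in\mathcal B$, $\dim\mathcal E\le3k$, and
$$
\hat G(w)=\vartheta(w)+\tilde B(w-\mathbf 1),\qquad\vartheta(w)\in\mathcal E,\qquad\dim\mathcal E\cdot\big(\|\tilde B\|_{op}^2+1/S\big)\to0.\tag{A.13}
$$
Also $\|\vartheta(w)\|=O_P(1)$.

**Step 2: a uniform law of large numbers.** We show that, for every $K_0$,
$$
\sup_{\vartheta\in\mathcal E,\ \|\vartheta\|\le K_0}\big|L_W(\vartheta+\tilde Bu)-\bar L(\vartheta,\tilde B)\big|=o_P(1).\tag{A.14}
$$
Condition on the data, with $\|\varepsilon\|_n\le K$. Write $W_j=\Theta(g_j)$ with iid standard normal $g_j$. Choose a bounded Lipschitz $\Theta_\delta$ with mean one and $\|\Theta-\Theta_\delta\|_2\le\delta$.

Replace $\Theta$ by $\Theta_\delta$ in both $W$ and $u$. Then replace $\tilde Bu$ by its projection onto a ball whose radius is large, depending on $\delta$. By Cauchy-Schwarz, the expected supremum over $\vartheta$ of the resulting change in $L_W(\vartheta+\tilde Bu)$ is $O(\delta)$.

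The modified loss is Lipschitz in $\vartheta$, and it is $K(S^{-1/2}+\|\tilde B\|_{op})$-Lipschitz in $(g_j)$, with constants depending on $\delta$. Apply Gaussian concentration on a net with $\exp(O(\dim\mathcal E))$ points. By (A.13), the union bound tends to zero. Letting $\delta\to0$ proves (A.14).

**Step 3: collapse.** By (A.13), (A.14) and Lemma A.1,
$$
L_w(\hat G(w))=\bar L(\vartheta(w),\tilde B)+o_P(1)\ge V_D-o_P(1).
$$
The left side is nonnegative and satisfies (A.12), so it converges to $V_D$ in probability. Now (A.11), applied to $(\vartheta(w),\tilde B)$, gives $\|\vartheta(w)-a^*\|+\|\tilde B-B^*\|_F=o_P(1)$. Hence $\|\hat G(w)-G^*(w)\|=o_P(1)$.

**Step 4: coordinates.** Let $w^1,\dots,w^l$ be independent weight vectors. We have $\|B^*\|_{op}\to0$, $\|a^*\|\to\alpha_0$ and $\|B^*\|_F\to\alpha_1$. By Chebyshev's inequality, the Gram matrix of $G^*(w^1),\dots,G^*(w^l)$ tends to $\alpha_0^2\mathbf 1\mathbf 1^\top+\alpha_1^2I$.

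Let $O$ be an independent Haar orthogonal matrix, and let $G_O^*$ be $G^*$ computed from $(XO,\varepsilon)$. The affine map $OG_O^*$ satisfies (A.12) for the original data. By Steps 1–3, its draws are within $o_P(1)$ of those of $G^*$, and hence of those of $\hat G$.

After the change of variables, the standardized $k$th coordinate of a draw is $\sqrt p\,v_k^\top\hat G(w)$, where the $v_k$ are deterministic unit vectors with $\sum_kv_kv_k^\top\preceq KI$. For uniform $k$, replacing $\hat G$ by $OG_O^*$ therefore changes it by $o_P(1)$.

The pair $(XO,\varepsilon)$ is independent of $O$. So $O^\top v_k$ is uniform on the sphere and independent of $G_O^*$. It follows that the standardized coordinates of the $l$ draws converge in law to $(\alpha_0Z_0+\alpha_1Z_i)_{i\le l}$, with independent standard normal $Z_i$. As $l$ is arbitrary, all moments of the conditional law converge to those of the random measure $N(\alpha_0Z_0,\alpha_1^2)$. This is the asserted limit. ∎

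### A.5 Proof of Theorem 3.3

Let $w'$ be an independent copy of $w$. Since $S\to\infty$, the empirical law of $(\varepsilon_i,w_{j(i)},w'_{j(i)})$ converges in probability to that of $(\varepsilon,W,W')$, in quadratic Wasserstein distance.

Apply (A.1) and (A.2) to $F(z)=n^{-1}\sum_iw_{j(i)}\rho(\varepsilon_i-z_i)$. The auxiliary problems are empirical versions of (E). They converge by the coupling argument in Lemma A.1 and Cauchy-Schwarz. Together with (A.4), this shows that $\min L_w\to V_E$, and that every random $\theta$ with $L_w(\theta)\le V_E+o_P(1)$ has $\|\theta\|\to\beta$.

By the midpoint argument used for (A.11), the diameter of $\{L_w\le\min L_w+\delta\}$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. The penalty at an unpenalized minimizer is $o_P(1)$, so $L_w(\hat\theta_w)=V_E+o_P(1)$.

Part (b) now follows from Theorem 3.2 and Lemma 3.1(c), because $L_w$ is $K$-Lipschitz with probability tending to one.

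To find the limit in (a), we couple two AMP runs, as Clarté et al. (2024) do. We use the iteration and convergence argument of Donoho and Montanari (2016). Start from an independent $\theta^0\sim N(0,\beta^2I/p)$ and $e^{-1}=0$, and put
$$
z^t=\varepsilon-X\theta^t+e^{t-1},\qquad e_i^t=\eta(z_i^t,w_{j(i)}),\qquad\theta^{t+1}=\theta^t+\frac{X^\top e^t}{\kappa n}.\tag{A.15}
$$
A second run, marked by primes, uses $w'$ and an independent starting point. The function $\eta$ is Lipschitz, and (A.7) shows that (A.15) has the correct Onsager terms.

State evolution (Bayati and Montanari, 2011; for joint runs, Javanmard and Montanari, 2013, and Gerbelot and Berthier, 2023) gives the following for any fixed number of steps. The empirical law of the coordinates of all $z^t-\varepsilon$ and $z'^t-\varepsilon$ converges, in quadratic Wasserstein distance and jointly with the noise and weights, to that of centered Gaussian variables $\Xi_t,\Xi'_t$ independent of $(\varepsilon,W,W')$. Their covariances are the limits of the inner products of the corresponding iterates $\theta^t,\theta'^t$. The initial variables are uncorrelated with all others, and
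$$
\mathbb E\,\Xi_{t+1}\Xi_{l+1}=\kappa^{-1}\,\mathbb E\,\eta(\varepsilon+\Xi_t,W)\,\eta(\varepsilon+\Xi_l,W).
$$
The same recursion holds with primes on either factor.

By (A.7), all variances equal $\beta^2$. The numbers $\mathbb E\Xi_t\Xi'_t$ are the iterates of $\Gamma$ from $0$, so they tend to $\beta_0^2$.

The numbers $\mathbb E\Xi_t\Xi_{t+1}$ are the iterates from $0$ of the map $\Gamma_0$, defined like $\Gamma$ but with $W'=W$. This map is again a power series with nonnegative coefficients. It is strictly convex, because $\eta$ is not affine in $x$. By (A.7) and $0\le\partial_x\eta\le1$, we have $\Gamma_0(\beta^2)=\beta^2$ and $\Gamma_0'(\beta^2)=\kappa^{-1}\mathbb E(\partial_x\eta)^2\le1$. So its iterates increase to $\beta^2$. Consequently, $\|\theta^{t+1}-\theta^t\|$ and $\|e^t-e^{t-1}\|_n$ vanish as $n\to\infty$ and then $t\to\infty$.

We have $e_i^t/b\in w_{j(i)}\partial\rho(z_i^t-e_i^t)$ and $z^t-e^t=\varepsilon-X\theta^t+e^{t-1}-e^t$. The subgradient inequality and (A.15) give, uniformly over bounded $\theta$ and with probability tending to one,
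$$
L_w(\theta)\ge L_w(\theta^t)-K\|e^t-e^{t-1}\|_n-K\|\theta^{t+1}-\theta^t\| .
$$
Thus $\theta^t$ is nearly optimal, and $\|\theta^t-\hat\theta_w\|$ vanishes in the same double limit. It follows that $\langle\hat\theta_w,\hat\theta_{w'}\rangle\to\beta_0^2$. The rotation argument in Step 4 of Appendix A.4, applied to unpenalized minimizers, completes (a).

For (c), we unroll the iteration into layers, in the manner of Gregor and LeCun (2010). For the check loss,
$$
\eta(x,W)=\big(x+(1-q)bW\big)_+-\big(x-qbW\big)_+-(1-q)bW.\tag{A.16}
$$
Let layer $t$ output the two positive parts in (A.16) for each $z_i^t$, together with $(\theta^t)_+$ and $(-\theta^t)_+$. It has $2n+2p\le4n$ units. Both $\theta^{t+1}$ and $z^{t+1}$ are affine functions of these outputs and $w$. A fixed number of layers gives accuracy $\delta$. The starting point can be made deterministic by averaging over $\theta^0$. ∎

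### A.6 Proof of Theorem 3.4

All constants in this section are uniform for small $\kappa$. Write $f_\alpha=\mathbb Ef(\alpha Z)$, so that $f_0=f(0)$. Put $\mu=\sqrt\kappa/\sigma=2\sqrt\pi\,s$ and $\Psi=\Phi-1+q$. Note that $f$ is bounded, being a Lipschitz density.

**Step 1: leading order for (D).** Write $\alpha_0Z_0+\alpha_1Z_1=\alpha Z$. Since $\alpha_0,\alpha_1>0$, the inequalities in (A.5) are equalities:
$$
\mathbb EAZ_0=\sqrt\kappa\,\|A\|_2,\qquad\mathbb ED=\sqrt\kappa\,\|(C,D)\|_2.\tag{A.17}
$$
By coercivity, $\alpha$ is bounded. Also $\mathbb E\rho(\varepsilon)\ge V_D\ge\mathbb E\rho(\varepsilon+\alpha Z)-K\sqrt\kappa$. As zero is the unique $q$-quantile of $\varepsilon$, this forces $\alpha\to0$. Hence $\psi\to\rho'(\varepsilon)$ in probability, and both norms in (A.17) tend to $\sigma$. In particular, $b_0,b_1=O(\sqrt\kappa\alpha)$.

It follows that $\psi=\rho'(\varepsilon+\alpha Z)$ unless $|\varepsilon+\alpha Z|\le K\sqrt\kappa\alpha(1+W+|Z_1|)$. By Stein's identity and the boundedness of $f$,
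$$
\mathbb EAZ_0=\alpha_0f_\alpha+O(\sqrt\kappa\alpha),\qquad\mathbb ED=\alpha_1f_\alpha+O(\sqrt\kappa\alpha).
$$
So $\alpha=O(\sqrt\kappa)$. Comparing $\psi$ with $\rho'(\varepsilon)$ in the same way shows that both norms in (A.17) are $\sigma+O(\sqrt\kappa)$. Therefore, for $k=0,1$,
$$
\alpha_k=\frac{\sigma\sqrt\kappa}{f_0}+O(\kappa),\qquad\frac{b_k}{\alpha_1}=\mu+O(\kappa),\qquad\frac{\sigma\sqrt\kappa}{f_\alpha}=\omega(1+O(\kappa)).\tag{A.18}
$$

**Step 2: local expansion.** Let $Y=(\varepsilon+\alpha_0Z_0)/\alpha_1$. For small $\kappa$ we have $\tau>0$ everywhere, and integrating over $Z_1$ gives
$$
(A,C,D)=\mathbb E\big[W\big(\Psi(\zeta),\,U\Psi(\zeta),\,\phi(\zeta)\big)\mid\xi\big],\qquad\zeta=\frac{\alpha_1Y-b_0A-b_1CU}{\alpha_1-b_1D}.
$$
Here $|\zeta-Y|\le K\mu(1+W+|Y|)$. Between $Y$ and $\zeta$, the first three derivatives of $\Phi$ are thus bounded by $K\exp(-2|Y|+K\mu W)$. For small $\mu$, this remains integrable in $W$ after multiplication by any polynomial.

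Taylor's theorem first shows that $A-\Psi(Y)$, $C-\Psi(Y)$ and $D-\phi(Y)$ are $O(\mu\exp(-|Y|))$. Insert these estimates into $\zeta$, expand again, and use $\mathbb EW=\mathbb EWU=1$. With $\Upsilon(y)=y\phi(y)-2\Psi(y)$, we get
$$
\begin{aligned}
A&=\Psi(Y)+\mu\,\phi(Y)\Upsilon(Y)+O(\kappa\exp(-|Y|)),\\
D&=\phi(Y)+\mu\,\phi'(Y)\Upsilon(Y)+O(\kappa\exp(-|Y|)).
\end{aligned}
$$

**Step 3: integration.** Given $Z_0$, the density of $Y$ is $\alpha_1f(\alpha_1y-\alpha_0Z_0)$. Since $f$ is Lipschitz, every $\varphi$ with $|\varphi(y)|\le K\exp(-|y|)$ satisfies
$$
\mathbb E\varphi(Y)=\alpha_1f_0\!\int\!\varphi+O(\kappa),\qquad\mathbb E\varphi(Y)Z_0=O(\kappa),\qquad\mathbb E|\varphi(Y)Z_0|=O(\sqrt\kappa).
$$
We also have the exact identities $\mathbb E\Psi(Y)Z_0=\alpha_0f_\alpha$ and $\mathbb E\phi(Y)=\alpha_1f_\alpha$, and the integrals
$$
\int\phi^2=\frac1{2\sqrt\pi},\qquad\int\phi'\Upsilon=2\!\int\!\phi^2-\!\int\!y^2\phi^2=\frac3{4\sqrt\pi},\qquad\int\Phi(1-\Phi)=\frac1{\sqrt\pi}.
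$$
Hence
$$
\mathbb EAZ_0=\alpha_0f_\alpha(1+O(\kappa)),\qquad\mathbb ED=\alpha_1f_\alpha\big(1+\tfrac32s+O(\kappa)\big).\tag{A.19}
$$
Next, $\Psi^2=(1-q)^2+(2q-1)\Phi-\Phi(1-\Phi)$, and $\mathbb E\Phi(Y)=\mathbb P(\varepsilon+\alpha Z>0)=1-q+O(\kappa)$. So
$$
\mathbb E\Psi(Y)^2=\sigma^2-\alpha_1f_0/\sqrt\pi+O(\kappa).\tag{A.20}
$$
By (A.18), $\alpha_1f_0=2\sqrt\pi\,s\sigma^2+O(\kappa)$. Thus $\mathbb EA^2$ and $\mathbb EC^2$ both equal $\sigma^2(1-2s)+O(\kappa)$, and $\mathbb ED^2=\sigma^2s+O(\kappa)$. Substituting these values and (A.19) into (A.17) gives
$$
\alpha_0=\omega(1-s+O(\kappa)),\qquad\alpha_1=\omega\,\frac{1-s/2+O(\kappa)}{1+3s/2+O(\kappa)}=\omega(1-2s+O(\kappa)).
$$

**Step 4: the exact bootstrap.** As in Step 1, $\beta\to0$. By (A.7) and (A.16), the event
$$
-(1-q)bW<\varepsilon+\beta Z<qbW
$$
has probability $\kappa$. So $b\to0$ and $\kappa=bf_\beta+O(b^2)$. Given $W$, this event has probability $O(\kappa W)$, and outside it $\eta=bW\rho'(\varepsilon+\beta Z)$. Since $\mathbb EW^2=2$, the first equation in (A.7) gives
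$$
\kappa\beta^2=2b^2\big(\sigma^2+O(\kappa+\beta^2)\big).
$$
Consequently $\beta^2=2\omega^2(1+O(\kappa))$ and $b^2\sigma^2/\kappa=\omega^2(1+O(\kappa))$.

The derivation of (A.20) used only that the two scales are $O(\sqrt\kappa)$. It therefore applies to $(\beta_0,\beta_1)$, and (3.1) becomes
$$
\beta_0^2=\omega^2\Big(1-\frac{\beta_1f_0}{\sigma^2\sqrt\pi}+O(\kappa)\Big).
$$
As $\beta_1^2=\beta^2-\beta_0^2$, this first yields $\beta_1=\sigma\sqrt\kappa/f_0+O(\kappa)$. It then yields $\beta_0^2=\omega^2(1-2s+O(\kappa))$ and $\beta_1^2=\omega^2(1+2s+O(\kappa))$.

Taking square roots completes the four expansions. The statements about length and coverage follow from Theorems 3.2 and 3.3 and from (2.2). ∎
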